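# Tracking on a Graph Without a Motion Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— An object starts at a known vertex of a graph and moves at most one edge per time step, along an arbitrary route chosen without seeing the sensor readings. Every vertex carries a binary sensor. The sensors are identical and independent, with a fixed false detection probability in (0, 1) and signal-to-noise ratio μ². We ask when the expected tracking error can be kept bounded over all routes and all times. On infinite graphs of polynomial growth, we determine the required signal-to-noise ratio up to a factor depending only on the growth exponent and the false detection probability. Arbitrarily weak sensors suffice on every graph whose balls of radius r have O(r log r (log log r)²) vertices, and the exponent 2 cannot be raised. On infinite graphs of linear growth, the optimal error is exp(Θ(1/(μ² log(1/μ)))) as μ → 0. The same proofs show that the minimax threshold for detecting a directed path of length m in Gaussian noise on the planar lattice has order (log m log log m)^{−1/2}. This closes a gap left by Arias-Castro, Candès, Helgason and Zeitouni.**

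## I. Introduction

Inexpensive sensors miss objects, report objects that are absent, and often do not know their own coordinates. Oh and Sastry [1] proposed to track with such sensors directly on the passage connectivity graph of the network. They model the object as a Markov chain with known transitions and compute its most probable trajectory by a distributed Viterbi algorithm. With false detections, they bound the posterior probability of the output relative to the optimum.

This leaves open whether the output stays near the object. It also leaves open what can be done when no motion model is trustworthy, although hard-to-model indoor motion is the main motivation of [1]. Detection and tracking of a random walk in noise are studied in [2], [3], [4], where physical arguments and simulations indicate that a diffusing object can be tracked by arbitrarily weak sensors in one and two dimensions. An intruder, however, need not diffuse.

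The closest model-free results concern detection. Arias-Castro, Candès, Helgason and Zeitouni [5] consider a directed path of length $m$ in the planar lattice, along which standard Gaussian observations have their mean raised by $\mu$. They show that every such path can be detected if $\mu\gg(\log m)^{-1/2}$, and that detection is impossible in the minimax sense if $\mu\ll(\log m)^{-1}(\log\log m)^{-1/2}$. Chatterjee and Zeitouni [6] obtain the same bounds for an unknown starting point. To our knowledge, the gap has remained open. The impossibility proof uses the unpredictable paths of [7], [8], whose predictability profile is known to be optimal [9].

In this paper, we study worst-case tracking from a known starting vertex, with identical independent sensors and an object that does not see the readings. There are three results.

1. On infinite graphs of polynomial growth, the signal-to-noise ratio needed for bounded error is determined, up to a constant factor, by how rarely two independent copies of a random route can meet. Thus the obstruction used in [5] is the only one.
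2. Growth $O(r\log r(\log\log r)^\beta)$ guarantees that arbitrarily weak sensors suffice if and only if $\beta\le2$.
3. On infinite graphs of linear growth, we find the order of the logarithm of the optimal error for weak sensors. The proof also shows that the threshold in [5] has order $(\log m\log\log m)^{-1/2}$, so neither earlier bound is sharp.

Several ingredients have precedents. Polynomial test statistics appear in [6] and in the theory of directed polymers [10], [11]. A Lipschitz function is nearly affine where its slope is nearly maximal, a classical principle used for example in [12]. The linear part of our evasive motion follows [8], and our critical graph follows Laakso [13]. The main new ingredients are a test adapted to the fastest stretch of a route, and a nonlinear random velocity that matches this test.

Section II formulates the problem and Section III gives the algorithm. Sections IV, V and VI treat general graphs, corridors and the critical growth rate. The theorems are proved in the Appendix.

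## II. Problem Formulation

Let $G=(V,E)$ be a connected graph with distance $d$ and balls $B(v,r)$, and let $\Gamma(r)=\sup_v|B(v,r)|$. We say that $G$ has *growth exponent $D$* if $\Gamma(r)\le Ar^D$ for some $A$ and all $r\ge1$.

*Definition 1:* A *track* is a sequence of vertices $x=(x_0,x_1,\ldots)$ with $d(x_{t-1},x_t)\le1$ for all $t$.

At each time $t\ge1$, sensor $v$ reports $Y_t^v\in\{0,1\}$. Under the law $P_x$ the readings are independent, and $Y^v_t=1$ with probability $\eta$ if $v=x_t$ and with probability $\xi$ otherwise. Here $0<\xi<\eta\le1$. Let $P_0$ be the law with no object present. Put

$$\mu=\frac{\eta-\xi}{\sqrt{\xi(1-\xi)}},\qquad Z_t^v=\frac{Y_t^v-\xi}{\sqrt{\xi(1-\xi)}}.$$

Then $Z_t^v$ has mean $\mu$ on the track, and mean zero and variance one elsewhere. We keep $\xi$ fixed and let $\mu$ vary.

A *tracker* knows $G,\xi,\eta$ and $x_0$. It computes $\hat x_t\in V$ from the readings up to time $t$, possibly with randomization. The optimal error is

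$$R(G,\mu)=\inf_{\text{trackers}}\ \sup_x\ \sup_t\ E_x\,d(\hat x_t,x_t).$$

For a random track $x$ of length $m$ with a fixed starting vertex, let $x'$ be an independent copy and let

$$N=|\{1\le t\le m:x_t=x_t'\}|.$$

The likelihood ratio of a fixed track against $P_0$ is $\prod_t(1+\mu Z_t^{x_t})$. Hence its average $\Lambda$ over the random track satisfies

$$E_0\Lambda^2=E(1+\mu^2)^N.\tag{1}$$

The *level* of an integer $g\ge1$ is $\lfloor\log_2g\rfloor$. The letters $c,C$ denote positive constants that may change from line to line.

## III. Distributed Tracking Algorithm

The algorithm combines many weak sensors into a reliable virtual sensor of larger range. It then runs a Viterbi recursion, as in [1], on the virtual readings. We assume $\eta\le(1+\xi)/2$. This can always be arranged, at the cost of halving $\mu$, by replacing each reading with a fresh Bernoulli($\xi$) variable with probability $1/2$.

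### A. Virtual Sensors

Fix $k\ge1$. A *template* at $v$ of degree $n$ is a nonnegative function $f$ on the $n$-element subsets of $\{1,\ldots,2^k\}\times B(v,2^k)$ with $\sum_Sf(S)^2\le1$. Write $S\subset x$ if $x_t=u$ for all $(t,u)\in S$, and set

$$\langle f,x\rangle=\sum_{S\subset x}f(S),\qquad Q_f=\sum_Sf(S)\prod_{(t,u)\in S}Z_t^u.$$

*Definition 2:* A *dictionary of order $k$ and gain $\gamma$* assigns to each vertex $v$ at most $2^{10k}$ templates, with degrees in $[k,2k]$. For every track $x$ starting at $v$, one of them must satisfy $\langle f,x\rangle\ge\gamma^n$, where $n$ is its degree.

A template of degree $n$ *fires* if $|Q_f|\ge(\mu\gamma)^n/2$. Let $L$ be a multiple of $2^k$. Divide time into frames $(iL,(i+1)L]$, $i\ge0$, and divide each frame into blocks of length $2^k$. The virtual reading $O_i(v)$ is 1 if some template at some vertex of $B(v,L)$ fires on the readings of some block of frame $i$. Otherwise it is 0.

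### B. Tracking

Each node $v$ keeps a score.

1) After frame 0, set $M_0(x_0)=O_0(x_0)$, and $M_0(v)=-\infty$ for $v\ne x_0$.

2) After frame $i\ge1$, set
$$M_i(v)=O_i(v)+\max_{u\in B(v,4L)}M_{i-1}(u).$$

The estimate $\hat x_t$ is a vertex with the largest current score. Before time $L$ it is $x_0$.

*Theorem 1:* Suppose that $\Gamma(r)\le Ar^D$ for $r\ge1$, and that $G$ has a dictionary of order $k\ge\log_2A$ and gain $\gamma$. There are constants $C_1,C_2$, depending only on $D$ and $\xi$, with the following property. If $\mu\gamma\ge C_1$, then for a suitable $L\le e^{C_2k}$,

$$P_x\big(d(\hat x_t,x_t)>5L(l+1)\big)\le2^{-l}$$

for all tracks $x$, times $t$ and integers $l\ge0$. In particular, $R(G,\mu)\le15L$.

### C. Discussion

Virtual readings and scores use only graph distances and data from within $4L$ hops. No coordinates are needed. Reading out the estimate requires a comparison of scores across the network. The constants in our proofs are large, so the algorithm serves to establish what is achievable and is not tuned for practice.

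## IV. Tracking Threshold

*Definition 3:* The *evasion number* $s_*(G)$ is the supremum of those $s\ge0$ such that, for every $m$, some random track of length $m$ with a fixed starting vertex has $E(1+s)^N\le2$.

This is a space-time form of the exponential intersection tail property of [7], which shows that $s_*>0$ for the square grid.

*Theorem 2:* Let $G$ be an infinite graph with growth exponent $D$. There is a constant $C_3=C_3(D,\xi)$ such that

(a) $R(G,\mu)=\infty$ if $\mu^2<s_*(G)$;

(b) $R(G,\mu)<\infty$ if $\mu^2>C_3s_*(G)$.

In particular, arbitrarily weak sensors suffice if and only if $s_*(G)=0$.

Part (a) is the second moment method, and part (b) is its converse. Part (b) is informative when $s_*$ is small, since $\mu$ is bounded for fixed $\xi$.

## V. Corridors

*Theorem 3:* Let $G$ be an infinite graph with $\Gamma(r)\le Ar$ for $r\ge1$. There are $c,C,\mu_0>0$, depending only on $A$ and $\xi$, such that for $\mu\le\mu_0$,

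$$\frac{c}{\mu^2\log(1/\mu)}\le\log R(G,\mu)\le\frac{C}{\mu^2\log(1/\mu)}.$$

The upper bound also holds for finite graphs with $\Gamma(r)\le Ar$.

The factor $\log(1/\mu)$ comes from the speed limit. Every track of length $2^k$ has a long stretch whose subintervals, $\Delta$ levels down, are faster by at most $O(\Delta/k)$. Their speeds cannot be much smaller on average either. On that stretch the motion is predictable to relative precision $\Delta/k$, and the squared gain is of order $\sum_\Delta k/\Delta\asymp k\log k$. The lower bound constructs a velocity that retains uncertainty of order $\Delta/k$ across any $\Delta$ levels.

In the *trail problem* of [5], the sites are the pairs $(t,z)$ with $0\le t<m$, $|z|\le t$ and $z\equiv t\pmod2$. The observations are independent $N(0,1)$ variables under the null hypothesis. Under the alternative, their mean is $\mu_m>0$ along an unknown path from $(0,0)$ with steps $(1,\pm1)$. The minimax risk is the least possible sum of the false alarm probability and the worst-case miss probability.

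*Corollary 1:* There is an absolute constant $C$ such that the minimax risk tends to 0 if $\mu_m\sqrt{\log m\log\log m}\ge C$. It tends to 1 if $\mu_m\sqrt{\log m\log\log m}\to0$.

*Proof:* Fill the unobserved sites with artificial noise and let $Z$ be the observation itself. The bound (3) in Appendix A holds for Gaussian readings with $\lambda=1$. In its notation, take $k=\lfloor\log_2m/(2c_1+2)\rfloor$ and a large absolute constant $q$. Then $L<m$ for large $m$, and both error probabilities of a virtual sensor tend to zero, provided $\mu_m\gamma\ge4\sqrt q$. Appendix C supplies $\gamma\ge c\sqrt{k\log k}$.

Conversely, use the path $2X_t-t$, with $X$ from Appendix C. For Gaussian readings, (1) holds with $e^{\mu_m^2}$ in place of $1+\mu^2$, and the origin adds one to $N$. By (8) and (10), this second moment tends to 1. So the total variation distance from the null tends to 0. □

## VI. Critical Growth

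Let $\Gamma_\beta(r)=r\log(r+16)\,(\log\log(r+16))^\beta$.

*Theorem 4:*

(a) For all $A\ge1$ and $0<\xi<\eta\le1$ there is $R_0<\infty$ such that $R(G,\mu)\le R_0$ for every finite or infinite graph with $\Gamma(r)\le A\Gamma_2(r)$ for $r\ge1$.

(b) For every $\beta>2$ there are $\mu_0>0$ and an infinite graph with degrees at most 4 and $\Gamma(r)=O(\Gamma_\beta(r))$ on which the following holds. If $\mu\le\mu_0$, then every tracker satisfies

$$\sup_xE_x\,d(\hat x_t,x_t)\ge(t-4)/16\qquad\text{for all }t.$$

Thus an arbitrarily small additional power of $\log\log r$ can change the error from bounded to linear in time. Part (b) concerns a particular graph. We do not claim that faster growth always permits evasion.

## VII. Conclusion

On graphs of polynomial growth, the sensor quality needed for tracking without a motion model is governed, up to a constant factor, by the evasion number. We have located the growth rate at which arbitrarily weak sensors can first fail, determined the order of the log-error in corridors, and found the order of the detection threshold in the planar trail problem. Exact constants, and objects that react to past readings, remain open.

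## Appendix

### A. Proof of Theorem 1

We use hypercontractivity [14, Chs. 9–11]. Let $Q$ be a multilinear polynomial of degree at most $n$ in independent binary variables, each taking both values with probability at least $\lambda$. Then

$$\|Q\|_q\le(q/\lambda)^{n/2}\|Q\|_2,\qquad q\ge2.\tag{2}$$

The same holds for independent Gaussian variables with $\lambda=1$. For our sensors take $\lambda=\min\{\xi,(1-\xi)/2\}$.

Let $q$ be a large integer and suppose $\mu\gamma\ge4\sqrt{q/\lambda}$. If the object avoids the readings used by a template $f$ of degree $n$, then $\|Q_f\|_2\le1$. By (2) and Markov's inequality, $f$ fires with probability at most $(2\cdot4^{-n})^q\le2^{-qk}$.

If instead $\langle f,x\rangle\ge\gamma^n$, then $\|Q_f\|_2\ge E_xQ_f\ge(\mu\gamma)^n$. Apply the Paley–Zygmund inequality to $Q_f^2$, using (2) with exponent 4. The template fires with probability at least

$$\tfrac9{16}(\lambda/4)^{2n}\ge p:=(\lambda^2/32)^{2k}.$$

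Choose an integer $c_1$ with $2^{c_1}(\lambda^2/32)^2\ge2$, and let $L=q2^{(c_1+1)k}$. A frame then has at least $qk/p$ blocks, and their readings are independent. Write $y_i=x_{iL}$. Since $O_i(v)$ uses only readings in $B(v,2L)$ during frame $i$,

$$P_x(O_i(y_i)=0)\le\epsilon,\qquad P_x(O_i(v)=1)\le\epsilon\ \text{ if }d(v,y_i)>3L,\tag{3}$$

where $\epsilon=L\Gamma(L)2^{(10-q)k}$. The second bound also holds under $P_0$ for every $v$. As $A\le2^k$, both $L$ and $\Gamma(4L)$ are at most $(q2^k)^{C(D,\xi)}$. We can therefore fix $q=q(D,\xi)$ so that $\sqrt\epsilon\le1/(8\Gamma(4L)^2)$ for all admissible $k$.

After frame $n$, the estimate is the endpoint of a sequence $v_0=x_0,v_1,\ldots,v_n$ that maximizes $\sum_iO_i(v_i)$ subject to $d(v_{i-1},v_i)\le4L$. Let $n-\ell$ be the last index with $d(v_i,y_i)\le3L$. While this estimate is in use, the error is at most $3L+5L\ell+2L$.

Suppose $\ell=l\ge1$. Replacing the last $l$ vertices by the corresponding $y_i$ gives an admissible sequence. By optimality, in the last $l$ frames either $O_i(y_i)=0$ at least $l/2$ times, or $O_i(v_i)=1$ at least $l/2$ times. There are at most $\Gamma(4L)^{l+1}$ choices of $(v_{n-l},\ldots,v_n)$, and frames are independent. Hence

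$$P_x(\ell=l)\le2\,\Gamma(4L)^{2l}\,2^l\epsilon^{l/2}\le2^{-l}.$$

Summing proves both claims. We take $C_1=8\sqrt{q/\lambda}$ to allow for the halving of $\mu$. □

### B. Proof of Theorem 2

(a) Given $m$, choose a random track with $E(1+\mu^2)^N\le2$. Let $N_t$ count the meetings up to time $t$. Let $\Lambda_t(u)$ be the average over the track of $\mathbb I(x_t=u)\prod_{i\le t}(1+\mu Z_i^{x_i})$. For any tracker and any $r$, the Cauchy–Schwarz inequality gives

$$P(d(\hat x_t,x_t)\le r)^2=\Big(E_0\sum_{u\in B(\hat x_t,r)}\Lambda_t(u)\Big)^2\le\Gamma(r)\,E\big[(1+\mu^2)^{N_t}\mathbb I(x_t=x'_t)\big].$$

The expectations on the right sum over $t\le m$ to $E\sum_{i=1}^N(1+\mu^2)^i\le2(1+\mu^{-2})$. For large $m$, the probability is therefore at most $1/2$ at some time. So $R(G,\mu)\ge r/2$ for every $r$.

(b) Let $C_3=8C_1^2$, and choose $s>s_*$ with $\mu^2\ge C_3s$. There is $m_0$ such that $E(1+s)^N>2$ for every random track of length $m_0$ from every vertex $v$.

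For a track $x$ of length $m_0$, define a vector indexed by nonempty sets by $\phi_x(S)=s^{|S|/2}\mathbb I(S\subset x)$. Then $\phi_x\cdot\phi_{x'}=(1+s)^N-1$. So every point in the convex hull of $\{\phi_x:x_0=v\}$ has norm at least 1. Let $f_v$ be the point of least norm, rescaled to norm 1. It is nonnegative, and by the projection property

$$\sum_{S\subset x}s^{|S|/2}f_v(S)\ge1\quad\text{for every track $x$ from $v$.}\tag{4}$$

Take $k\ge\max\{m_0,\log_2A\}$ with $km_0\le2^k$. Form chains $S_1,S_2,\ldots$ as follows. The set $S_1$ has weight $f_v(S_1)$. If $(t,u)$ is the latest point of $S_i$, then $S_{i+1}$ is weighted by $f_u$, shifted in time by $t$. Stop when the total cardinality first reaches $k$ or more. The weight of a chain is the product of these weights. Let $h(S)$ be the total weight of the chains with union $S$.

The squared chain weights sum to 1, and a set of size $n$ is the union of at most $2^n$ chains. Hence the restriction of $2^{-n/2}h$ to sets of size $n$ is a template, for each $k\le n<k+m_0$. Iterating (4) gives $\sum_{S\subset x}s^{|S|/2}h(S)\ge1$. One of these templates therefore has

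$$\langle f,x\rangle\ge(2s)^{-n/2}/m_0\ge(8s)^{-n/2}.$$

This is a dictionary of gain $(8s)^{-1/2}$, and Theorem 1 applies. □

### C. Proof of Theorem 3

We need three lemmas, which are also used for Theorem 4. The first constructs dictionaries.

*Lemma 1:* Suppose $\Gamma(r)\le rw(r)$ for $r\ge1$, where $w\ge1$ is nondecreasing. Let $k\ge4$ satisfy $\Gamma(2^k)\le2^{3k}$. Let $\rho:\{0,\ldots,k\}\to[0,2]$ have increments at least $k^{-2}$. Put $w_j=w(2^{j+3})$, $j_0=\lceil3\log_2k\rceil$, and

$$H(j_*)=\sum_{j=j_0}^{j_*-j_0}\frac1{w_j\,(\rho(j_*)-\rho(j))},\qquad H_*=\min\{H(j_*):\rho(j_*)\ge\rho(k)-1\}.$$

If $H_*>0$, then $G$ has a dictionary of order $k$ and gain $c_0\sqrt{H_*}$, where $c_0>0$ is absolute.

*Proof:* Let $m=2^k$ and let $x$ be a track from $v$. Choose integers $0\le a<b\le m$ to maximize

$$\frac{d(x_a,x_b)}{b-a}+\rho(\text{level of }b-a).$$

Let $n=b-a$, let $j_*$ be its level, and let $\sigma=d(x_a,x_b)/n$. Comparison with $[0,m]$ gives $\rho(j_*)\ge\rho(k)-1$. Put $\omega_j=\rho(j_*)-\rho(j)$, $H=H(j_*)$ and $h=d(x_a,\cdot)$. By maximality, if $[t,t+g]\subset[a,b]$ and $g$ has level $j$, then

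$$d(x_t,x_{t+g})\le(\sigma+\omega_j)g.\tag{5}$$

We use only gaps $g$ with levels $j_0\le j\le j_*-j_0$. For these, $\omega_j2^j\ge1$, $g\le\omega_jn$ and $kg\le n/2$. Define

$$K(g;u,u')=\frac{\mathbb I\big(d(u,u')\le(\sigma+\omega_j)g\big)}{\omega_jw_j2^j}\exp\Big(-\frac{|h(u')-h(u)-\sigma g|}{\omega_j2^j}\Big),$$

and let $K=0$ for all other gaps. Consider sets $S=\{(t_i,u_i):0\le i\le k\}$ with increasing times, $a<t_0\le a+n/2$, and $u_i\in B(v,m)$. Put

$$\tilde f(S)=\prod_{i=1}^kK(t_i-t_{i-1};u_{i-1},u_i),$$

and let $\tilde f$ vanish on all other sets. It is determined by $(a,b,x_a,d(x_a,x_b))$, so there are at most $(m+1)^3\Gamma(m)\le2^{10k}$ possibilities.

*Norm.* Fix $u$ and a level $j$. At most $(\sigma+\omega_j)2^{j+1}w_j$ vertices $u'$ contribute. For each of them, the sum over $g$ of the squared exponential is at most

$$\min\{2^j,\ 1+\omega_j2^j/\sigma\}\le\frac{3\omega_j2^j}{\sigma+\omega_j}.$$

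Thus $\sum_{g,u'}K(g;u,u')^2\le6H$, and $\sum_S\tilde f(S)^2\le m\Gamma(m)(6H)^k\le(96H)^k$.

*Value on the track.* Let $e(t,g)=h(x_{t+g})-h(x_t)-\sigma g$. By (5), $e(t,g)\le\omega_jg$. The function $h(x_t)-\sigma(t-a)$ is 2-Lipschitz in $t$ and vanishes at $a$ and $b$. Telescoping gives $\sum_{t=a}^{b-g}e(t,g)\ge-2g^2$. Therefore

$$\sum_{t=a}^{b-g}|e(t,g)|\le2n\omega_jg+2g^2\le8n\omega_j2^j.\tag{6}$$

Choose $t_0$ uniformly from its allowed values. Choose $k$ gaps independently, giving each $g$ of level $j$ probability $(H\omega_jw_j2^j)^{-1}$. All resulting times lie in $[a,b]$, so the indicators in $K$ equal 1 along the track.

Given the $i$th gap, $t_{i-1}$ takes each value with probability at most $3/n$. By (6), each of the $k$ exponents has expected absolute value at most 24. Jensen's inequality yields $\langle\tilde f,x\rangle\ge(e^{-24}H)^k$.

The template $f=(96H)^{-k/2}\tilde f$ has degree $k+1$. With $2c_0=e^{-24}/\sqrt{96}$,

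$$\langle f,x\rangle\ge(2c_0\sqrt H)^k\ge(c_0\sqrt H)^{k+1},$$

because $H\le k^3\le4^k$. □

We next construct the evasive motion. Let $\varphi$ equal 1 on $[0,2]$, vanish outside $(-1,3)$, and be linear on the two remaining intervals. Its integer translates sum to 3. For even $J\ge4$, let $F_0,\ldots,F_3$ be independent copies of

$$F(t)=\sum_{l=0}^{J-1}\sum_{b\in\mathbb Z}U_{l,b}\,\varphi(2^{-l}t-b),$$

where the $U_{l,b}$ are independent and uniform on $[-1,1]$. We call $\varphi(2^{-l}t-b)$ a *bump* of level $l$. Define

$$\psi_J(t)=\frac16\Big(\frac{F_0(t)}J+\sum_{r=1}^3\cos\frac{F_r(t)}{\sqrt J}\Big)\in[-1,1].$$

Take independent *components* $\psi_{J_n}$ and positive amplitudes with $\sum_n\alpha_n\le1/4$. Set

$$\Psi(t)=\frac12+\sum_n\alpha_n\psi_{J_n}(t),\qquad X_t=\Big\lfloor\sum_{i=1}^t\Psi(i)\Big\rfloor.$$

Then $X$ has steps in $\{0,1\}$, and advances by at least $g/4-1$ in any $g$ steps.

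To each level $j$ under consideration, assign a component whose parameters $J(j),\alpha(j)$ satisfy $J(j)\ge2j+2$. Put $\delta(j)=\alpha(j)/J(j)\le1/16$. For $j\le j'$, let $\Delta(j,j')$ be the largest integer $\Delta\in[1,J(j)/2]$ with

$$2^{j+\Delta+2}\le\delta(j')2^{j'},\tag{7}$$

or 1 if there is none. Put $\Delta(j,\infty)=J(j)/2$.

Given $0=t_0<t_1<\cdots<t_k$, let the gap $T_i=(t_{i-1},t_i]$ have length $g_i$ and level $j_i$. Order the gaps by length, breaking ties by index. Let $j_i^-$ and $j_i^+$ be the levels of the nearest larger gaps to the left and right of $T_i$, with the value $\infty$ if there is no such gap. Put $\Delta_i=\min\{\Delta(j_i,j_i^-),\Delta(j_i,j_i^+)\}$.

*Lemma 2:* There is an absolute constant $C$ such that, for all integers $z_1,\ldots,z_k$,

$$P(X_{t_i}=z_i\text{ for all }i)\le\prod_{i=1}^k\frac C{\delta(j_i)\,g_i\,\Delta_i}.$$

*Proof:* Write $\delta_i=\delta(j_i)$ and $W_i=\max\{1,\delta_ig_i\}$. The event confines each sum $\sum_{t\in T_i}\Psi(t)$ to a fixed interval of length 2.

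*Step 1: the linear terms.* If $\delta_ig_i\ge1$, then $j_i\ge4$ and some bump of level $j_i-3$ vanishes outside $T_i$. Select its variable in the field $F_0$ of the assigned component. This variable enters only the $i$th sum, with coefficient $\delta_i2^{j_i}/16$. Integrating it gives a factor at most $32/W_i$, and requires the rest of that sum to lie in a fixed interval of length $4W_i$. If $\delta_ig_i<1$, the same conclusion holds without integrating anything.

Now condition on all remaining variables of the linear terms. Let $\Psi^{\cos}$ be the sum of all cosine terms of $\Psi$, so that $|\Psi^{\cos}|\le1/4$. Obtain $T_i'$ by deleting $\lfloor\delta_ig_i\rfloor$ times from each end of $T_i$. The remaining requirement implies an event $E_i$, that $\sum_{t\in T_i'}\Psi^{\cos}(t)$ lies in a fixed interval of length $5W_i$. It suffices to show that

$$P\big(E_i\mid E_l\text{ for all larger gaps }T_l\big)\le\frac{CW_i}{\delta_ig_i\Delta_i}.$$

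Drop the index $i$, and write $J=J(j)$ and $\alpha=\alpha(j)$. The bound is trivial for bounded $\Delta$, so assume that $\Delta$, and hence $J$, is large.

*Step 2: unused variables.* In the fields $F_1,F_2,F_3$ of the assigned component, call a variable *free* if its bump has level at most $j+\Delta$ and is positive at some time in $T$. By (7), at least $2^{j+\Delta+2}$ deleted times separate $T$ from each trimmed larger gap. So the events of the larger gaps do not involve free variables. Condition on all other variables.

At each level $j+1,\ldots,j+\Delta$, select a bump equal to 1 throughout $T$. On $T$, write

$$F_r(t)/\sqrt J=\zeta_r+\theta_r(t)+\tilde\theta_r(t).$$

Here $\zeta_r$ comes from the selected bumps, $\theta_r$ from the levels at most $j$, and $\tilde\theta_r$ from the rest. At most five bumps of any level $l>j$ meet $T$, and each is $2^{-l}$-Lipschitz. Thus $\tilde\theta_r$ varies by at most $10/\sqrt J$ on $T$.

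All variables in $\theta_r$ are free, and $E\theta_r(t)^2\le(j+1)/J\le1/2$. So the average of $\cos\theta_r$ over $T'$ has mean at least $3/4$. Let $n_{l,b}$ be the sum of the bump $(l,b)$ over $T'$. Then $n_{l,b}\le3\cdot2^l$, $\sum_bn_{l,b}=3|T'|$ and $|T'|\ge g/2$. By the Efron–Stein inequality, the variance of that average is at most

$$\frac CJ\sum_{l\le j}\sum_b\frac{n_{l,b}^2}{|T'|^2}\le\frac CJ.$$

Except with probability $C/J$, the average of $e^{\mathrm i(\theta_r+\tilde\theta_r)}$ over $T'$ therefore has modulus $a_r\ge1/3$ for $r=1,2,3$. This event does not involve the $\zeta_r$. Conditioning on everything except the $\zeta_r$, we have

$$\sum_{t\in T'}\Psi^{\cos}(t)=\text{constant}+\frac{\alpha|T'|}6\sum_{r=1}^3a_r\cos(\zeta_r+b_r)$$

for fixed phases $b_r$.

*Step 3: three cosines.* Let $\kappa=\sqrt{J/\Delta}\ge1$. Each $\zeta_r$ is a sum of $\Delta$ uniform variables divided by $\sqrt J$. Its density is unimodal and, by Fourier inversion, at most $C\kappa$. Hence the density $p$ of $\zeta_r+b_r$ modulo $2\pi$ is also at most $C\kappa$. When $a_r\ge1/3$, the density $f_r$ of $a_r\cos(\zeta_r+b_r)$ satisfies

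$$\int f_r^{3/2}\le C\int_{-\pi}^{\pi}\frac{p(u)^{3/2}}{|\sin u|^{1/2}}\,du\le C\kappa.$$

The last inequality follows by splitting the integral at $|\sin u|=1/\kappa$. Young's inequality gives

$$\|f_1*f_2*f_3\|_\infty\le\prod_r\|f_r\|_{3/2}\le C\kappa^2=CJ/\Delta.$$

The required conditional probability is thus at most $C/J+CW/(\delta g\Delta)$. The first term is absorbed by the second, since $W\ge\delta g$ and $\Delta\le J$. □

*Lemma 3:* Suppose that a random track $x$ satisfies, for some function $\chi$ and all choices of times and vertices,

$$P(x_{t_i}=y_i\text{ for all }i)\le\sup_zP(X_{t_i}=z_i\text{ for all }i)\prod_i\chi(j_i).$$

Let

$$\mathcal K=\sup_{j'}\sum_{j\le j'}\frac{\chi(j)}{\delta(j)\Delta(j,j')},$$

where $j,j'$ range over the levels under consideration and $j'=\infty$ is allowed. There is an absolute constant $C$ such that, if $C\mathcal Ks<1$,

$$E(1+s)^N\le(1-C\mathcal Ks)^{-1}.\tag{8}$$

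*Proof:* The moment $E\binom Nk$ is the sum over $g_1,\ldots,g_k$ of the probability that $x$ and $x'$ agree at $t_1,\ldots,t_k$. Condition on $x'$ and apply Lemma 2.

Associate a binary tree with the gaps. Its root is the largest gap, and its two subtrees are built recursively from the gaps on either side. There are at most $4^k$ shapes. The shape determines the indices of the nearest larger gaps of each $T_i$, and these are ancestors of $T_i$.

For a fixed shape, sum over the gap lengths from the leaves to the root. The sum of $1/g$ over one level is at most 1, and $1/\Delta_i\le1/\Delta(j_i,j_i^-)+1/\Delta(j_i,j_i^+)$. So each summation contributes at most $C\mathcal K$, uniformly in the lengths of the ancestors. Hence $E\binom Nk\le(C\mathcal K)^k$, and (8) follows. □

To estimate $\mathcal K$ we use the following consequence of (7):

$$\frac1{\Delta(j,j')}\le\frac2{J(j)}+\frac1{\max\{1,\ j'-j-3-\log_2(1/\delta(j'))\}}.\tag{9}$$

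The second term is absent when $j'=\infty$.

We now prove Theorem 3.

*Upper bound.* Apply Lemma 1 with $w=A$ and $\rho(j)=2j/k$. Then $j_*\ge k/2$, and for large $k$,

$$H_*\ge\frac k{2A}\sum_{j_0\le i\le k/2-j_0}\frac1i\ge\frac{ck\log k}A.$$

For small $\mu$, the choice $k=\lceil C/(\mu^2\log(1/\mu))\rceil$ gives $\mu\gamma\ge C_1$. Theorem 1 yields $R(G,\mu)\le15e^{C_2k}$.

*Lower bound.* Given a horizon $m\ge2$, use a single component with $\alpha=1/4$ and $J=2\lfloor\log_2m\rfloor+2$. Only levels below $J/2$ occur. With $\chi=1$, (9) gives

$$\mathcal K\le CJ\log J.\tag{10}$$

Since $G$ is infinite, it contains a geodesic $v_{-m},\ldots,v_m$. Consider the random tracks $v_{X_t}$ and $v_{-X_t}$. For small $\mu$, (8) and (10) let us choose $m$ with $\log m\ge c/(\mu^2\log(1/\mu))$ so that both tracks have $E(1+\mu^2)^N\le5/4$.

By (1), both laws of the readings are then within total variation distance $1/4$ of $P_0$, and within $1/2$ of each other. Let $z(u)=d(v_{-m},u)-m$. This function is 1-Lipschitz, and $z(v_i)=i$. Under one of the two laws, $z(\hat x_m)$ fails to have the sign of $z(x_m)$ with probability at least $1/4$. Therefore

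$$\sup_xE_x\,d(\hat x_m,x_m)\ge\tfrac14(m/4-1).\tag{11}$$

This proves the lower bound. □

### D. Proof of Theorem 4

(a) Apply Lemma 1 with $w(r)=A\Gamma_2(r)/r$ and

$$\rho(j)=\frac{2\log\log(j+3)}{\log\log(k+3)}.$$

Its hypotheses hold for large $k$. If $\rho(j_*)\ge1$, then $j_*\ge e^{\sqrt{\log k}}-3$, and so $j_0\le\sqrt{j_*}$. For $j_*/2\le j<j_*$ we have

$$w_j\le CAj_*\log^2j_*,\qquad\rho(j_*)-\rho(j)\le\frac{C(j_*-j)}{j_*\log j_*\,\log\log k}.$$

Consequently,

$$H(j_*)\ge\frac{c\log\log k}{A\log j_*}\sum_{j_0\le i\le j_*/2}\frac1i\ge\frac cA\log\log k.$$

The gain tends to infinity with $k$, uniformly over the graphs in question. Theorem 1, with $D=2$, completes the proof.

(b) Put $\bar w_j=(j+1)\log^\beta(j+2)$. The sequence $\log_2\bar w_j$ increases to infinity with increments tending to zero. So there is a set $\mathcal J$ of positive integers with $2^{|\mathcal J\cap[0,j]|}\asymp\bar w_j$.

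For an integer $z\ne0$, let $\nu(z)$ be the exponent of 2 in $z$. Consider pairs $(z,\sigma)$ with $z\in\mathbb Z$ and $\sigma\in\{0,1\}^{\mathcal J}$ finitely supported. Join $(z,\sigma)$ to $(z+1,\sigma)$. Whenever $\nu(z)\in\mathcal J$, identify $(z,\sigma)$ with $(z,\sigma')$ if $\sigma$ and $\sigma'$ differ only in coordinate $\nu(z)$. The resulting graph is connected and has degrees at most 4.

Among $2r+1$ consecutive integers, at most one has $\nu(z)\ge\log_2(2r+1)$. Within a ball of radius $r$, only the coordinates below that bound, and at most one other, can change. Hence $\Gamma(r)\le C\Gamma_\beta(r)$.

Construct $X$ with $J_n=2^{n+1}$ and $\alpha_n=cn^{-\beta/2}$ for $n\ge1$. Since $\beta>2$, we can choose $c$ so that $\sum_n\alpha_n=1/4$. Assign component $n$ to level $j$ when $2^{n-1}\le j+1<2^n$.

The object starts at $(0,0)$ and has first coordinate $X_t$. On arriving at $z$ with $\nu(z)\in\mathcal J$, it resets coordinate $\nu(z)$ of $\sigma$ by a fair coin. During a gap of level $j\ge4$ it arrives at no fewer than $2^{j-3}$ consecutive integers, so it resets every coordinate in $\mathcal J\cap[0,j-4]$. A vertex determines all coordinates of $\sigma$ except at most one. Conditioning on $X$ and treating the gaps in time order, we see that Lemma 3 applies with $\chi(j)=C/\bar w_j$.

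Now $\chi(j)/\delta(j)\le C\log^{-\beta/2}(j+2)$. The first term of (9) contributes to $\mathcal K$ at most

$$\sum_{j\ge0}\frac C{(j+1)\log^{\beta/2}(j+2)}<\infty.$$

In the second term, $\log_2(1/\delta(j'))\le C\log(j'+2)$. The levels $j\le j'/2$ therefore contribute at most $C$, and the levels $j'/2<j\le j'$ contribute at most $C\log^{1-\beta/2}(j'+2)\le C$.

Thus $\mathcal K<\infty$. By (8), there is $\mu_0>0$ such that $E(1+\mu^2)^N\le5/4$ for every horizon whenever $\mu\le\mu_0$. The reflection $z\mapsto-z$ is an automorphism fixing the starting vertex, and $z$ is 1-Lipschitz. The argument for (11), applied to this track and its reflection, gives the bound $(t-4)/16$ at every time $t$. □
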